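# The 1/t Barrier for Distributed Optimization in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a network of n components can approach a local optimum. We assume that the degree is bounded, that each component's average reward depends only on its own parameters and those of its neighbors, and that each component has bounded influence on the total reward. With binary actions, gradient ascent stopped at a random time within t rounds leaves an expected fraction O(1/t) of the components able to improve the total by a fixed ε. We prove that, for a large enough constant degree, a small enough constant ε, and t ≤ c log n, no protocol has a better worst-case rate. This holds even with known rewards, unlimited messages and computation, and quantum entanglement. It also holds for locally optimal cuts in unweighted graphs of large constant degree, where it raises the randomized lower bound from Ω(log log n) to Ω(log n) rounds.

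We also give two ways around the barrier for components that know their own average reward functions. If small sets of components can be broken cheaply into bounded pieces, as in planar, geometric and random regular networks, then moves of bounded size achieve O(t⁻ᴹ) for every M. On every bounded-degree network, unlimited messages and computation break the barrier at t = (log n)^{1+o(1)} and settle all components, with high probability, in O(log³ n) rounds.

## 1 Introduction

Moallemi and Van Roy [1] proposed a protocol by which a network of simple devices tunes its policies through local communication. They showed that the parameters track an ordinary differential equation that approximately ascends the gradient of average reward. They left open whether adaptation is fast enough to be useful, and asked in particular how convergence of the ODE could be accelerated. For a scalable protocol, the guarantee after t rounds should not depend on the size of the network.

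We answer this question for networks with local rewards, measuring progress by the fraction of components that can still make a significant improvement. The ODE reduces this fraction at rate 1/t. Our main result is that, on general networks of large constant degree, no scalable protocol has a better worst-case rate. The proof uses no computational assumption and places no restriction on what the components compute or send. The same bound holds for unweighted locally optimal cuts, which answers questions of Balliu et al. [2] about the randomized and quantum complexity of that problem.

The obstruction is a long chain of small, highly connected subnetworks. When small subnetworks are easy to break apart and components know their rewards, we show that the rate can be raised to any power of 1/t. We also show that the time scale log n in the lower bound is essentially sharp.

## 2 A General Formulation

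The components 1, …, n are the vertices of a graph of maximum degree at most Δ, where Δ ≥ 2. Write N[i] for i together with its neighbors, and N[S] for the union of these sets over i ∈ S. Component i runs a policy with parameter θᵢ in a compact set Θᵢ. As in [1], the policies drive an ergodic Markov chain. Let λⱼ(θ) be the long-run average reward of component j, and let Φ = Σⱼ λⱼ. Let d(θ, θ′) be the number of components at which θ and θ′ differ.

**Assumption 1.** *Each λⱼ is continuous and depends only on the parameters in N[j]. Moreover, |Φ(θ) − Φ(θ′)| ≤ d(θ, θ′) for all θ, θ′.*

In particular, Φ varies by at most n. The *gain* of component i is

$$g_i(\theta)=\max_{\theta_i'\in\Theta_i}\Phi(\theta_i',\theta_{-i})-\Phi(\theta)\in[0,1].$$

For ε ∈ (0, 1], call i *unsettled* if gᵢ(θ) > ε. Let $u_\epsilon(\theta)$ be the fraction of unsettled components.

The simplest instances of the model in [1] are *binary networks*. At each step, component i independently draws an action aᵢ ∈ {−1, 1} with mean θᵢ ∈ [−1, 1]. The reward of j is a function of the actions in N[j]. Then Φ is multilinear and |∂ᵢΦ| ≤ 1/2.

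Consider the ODE $\dot\theta=\nabla\Phi(\theta)$, projected onto the cube. An unsettled component has |∂ᵢΦ| > ε/2 and is more than 2ε from the endpoint toward which it is moving. Hence $\dot\Phi\ge \epsilon^2 n\,u_\epsilon/4$, and

$$\frac1t\int_0^t u_\epsilon(\theta(s))\,ds\le\frac{4}{\epsilon^2t}.\tag{1}$$

This rate survives discretization. Each row of the Hessian has at most Δ² nonzero entries, each at most 1/2 in absolute value. A projected gradient step of size h = Δ⁻² therefore increases Φ by at least $\|\theta^+-\theta\|^2/(2h)\ge h\epsilon^2 n\,u_\epsilon/8$. A step takes two rounds of communication. Stopping at a common, uniformly random step gives $E\,u_\epsilon=O(\Delta^2/(\epsilon^2t))$ within t rounds.

Another basic instance is the *locally optimal cut* problem. Each vertex chooses a label in {−1, 1}, such as one of two radio channels. A vertex is *unhappy* if more than half of its neighbors share its label, and the goal is to make every vertex happy. Assumption 1 holds with Φ equal to the size of the cut divided by Δ. For ε < 1/Δ, the unhappy vertices are exactly the unsettled ones.

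Lower bounds for finding stationary points are known in oracle models [4, 5]. They limit access to a high-dimensional objective, whereas our components know their rewards exactly and each reward has a description of constant size. The closest work concerns the time needed to settle every component. For locally optimal cuts at bounded degree, Ω(log n) rounds are necessary deterministically and Ω(log log n) with randomization [3]. Balliu et al. [2] give a randomized algorithm with O(log⁶ n) rounds. They ask whether poly(log log n) rounds suffice, and note that no nontrivial quantum lower bound is known at bounded degree. Faster algorithms are known for a relaxed version of the problem [6].

## 3 A General Bound for Protocols

The *data* of a component are its identifier, the identifiers of its neighbors, its parameter set and its reward function. Each component starts with its own data and the value of n. In each round it exchanges messages with its neighbors, and after t rounds it outputs a parameter. Shared randomness is allowed. Our lower bounds use only the following property.

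**Assumption 2.** *For every set A of components, the joint distribution of the outputs in A depends only on n and on the data of the components within distance t of A.*

We call such a protocol *t-local*. This is the non-signaling condition of [7], and it holds for t rounds of quantum communication with prior entanglement. On a binary network, an observed reward reveals nothing that a round of messages could not, so protocols that learn from experience are included. For example, t steps of the protocol in [1] with an exogenous communication schedule are O(t)-local.

**Theorem 1.** *There are constants Δ and ε, c > 0 with the following property. Let n be sufficiently large and let 1 ≤ t ≤ c log n. For every t-local protocol, there is a connected binary network with n components and degree at most Δ, satisfying Assumption 1, on which the output θ obeys*

$$\Pr\{u_\epsilon(\theta)\ge c/t\}\ge 1/3.$$

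For these Δ and ε, the best guarantee that is uniform in n is therefore of order exactly 1/t, and gradient ascent attains it. Since ε is a constant, the Ω(1/t) bound also applies to the average gain and to the mean square of the projected gradient.

The barrier does not depend on specially designed rewards.

**Theorem 2.** *There are constants Δ and c > 0 with the following property. Let n be sufficiently large and let 1 ≤ t ≤ c log n. For every t-local protocol that outputs labels in {−1, 1}, there is a simple unweighted graph with n vertices and degree at most Δ on which, with probability at least 1/3, at least cn/t vertices are unhappy.*

In particular, finding a locally optimal cut at this degree with probability greater than 2/3 takes Ω(log n) rounds, for both randomized and quantum protocols. The proofs of all numbered results are in the appendix.

## 4 Example: A Layered Network

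This section describes the network behind Theorem 1. It combines two known ideas. Planted parity constraints on triples hide a ground state from local search [8]. Spatial coupling lets a solution known at one end of a chain travel along it as a wave [9]. We arrange the coupling so that every configuration in which the wave is incomplete has many unsettled components.

### 4.1 Topology

Set η = 10⁻³, and write $\bar x$ for the mean of the entries of a vector x.

**Lemma 1.** *There are constants D and Δ₀ such that, for all sufficiently large w, there is a list H of ordered triples of distinct indices from {1, …, w} with the following properties.*

*(a) Each index occurs in at most Δ₀ triples.*

*(b) For all x, y, z ∈ [−1, 1]ʷ,*

$$\Big|\frac1{Dw}\sum_{(i,j,k)\in H}x_iy_jz_k-\bar x\,\bar y\,\bar z\Big|\le\eta.$$

*(c) All but at most w/10 of the indices i are hidden, meaning that no sublist of at most $w^{1/8}$ triples contains i an odd number of times and every other index an even number of times.*

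Given n and t, let L = t + 2 and w = ⌊n/L⌋. The network has L layers of w components, denoted (ℓ, i). Distinct components (ℓ, i) and (ℓ′, i′) are neighbors if |ℓ − ℓ′| ≤ 1 and either |i − i′| ≤ 1 or some triple contains both i and i′. Any remaining components form a path attached to (1, 1) and receive no reward. The graph is connected, and its degree is bounded by a constant Δ.

### 4.2 Rewards and Objective

Fix σ ∈ {−1, 1}ʷ, and give each triple e = (i, j, k) the sign bₑ = σᵢσⱼσₖ. Let κ = D/(6Δ₀). Component (ℓ, i) receives

$$r_{\ell,i}=\frac\kappa D\sum_{e=(i,j,k)\in H}b_e\,\big(a_{\ell-1,i}\,a_{\ell-1,j}+a_{\ell,i}\,a_{\ell,j}\big)\,a_{\ell,k}.\tag{2}$$

The sum runs over triples that begin with i, and $a_{0,i}$ stands for the constant σᵢ. Each action occurs in at most 3Δ₀ monomials, so Assumption 1 holds. Outside the first layer, the data depend on σ only through the signs bₑ.

Let $x_\ell$ be the vector of parameters in layer ℓ, and set $x_0=\sigma$. Define

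$$T(x,y,z)=\frac1{Dw}\sum_{e=(i,j,k)\in H}b_e\,x_iy_jz_k,\qquad \mu(x)=\frac1w\sum_i\sigma_ix_i.$$

Then

$$\Phi=\kappa w\sum_{\ell=1}^L\big[T(x_{\ell-1},x_{\ell-1},x_\ell)+T(x_\ell,x_\ell,x_\ell)\big].\tag{3}$$

Theorem 1 rests on two facts. The last layer must align with σ before the network can settle, and it lacks the information to do so.

**Lemma 2.** *Let ε = κ/50. If $\mu(x_L)<3/4$, then at least εw components are unsettled.*

**Lemma 3.** *Suppose that $\Delta_0\Delta^{t+1}\le w^{1/8}$ and that σ is uniformly random. Then the output of any t-local protocol satisfies $E\,\mu(x_L)\le1/10$.*

The example in [1] keeps action probabilities away from zero and one. That restriction makes no difference here: taking Pr{aᵢ = 1} = 1/2 + θᵢ/4 and doubling each action in (2) gives the same Φ.

## 5 Accelerated Protocols

In this section each component j knows its function λⱼ, and the initial parameters are arbitrary. Both protocols change several parameters at once, in stages, and demand a larger improvement per changed component in each stage. This use of rising thresholds comes from [2].

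The first protocol needs a condition on the graph, with parameters β, δ ∈ (0, 1] and K ≥ 1.

**Assumption 3.** *From every set U of at most δn components, one can delete at most β|U| components so that every connected piece of the remainder has at most K components.*

For every β > 0, each of the following families satisfies Assumption 3 with K and δ independent of n.

- **Planar graphs, and graphs excluding any fixed minor.** These have balanced separators of size O(√|U|) [10]. Recursive separation deletes O(|U|/√K) vertices.
- **Geometric networks** in a fixed dimension, with bounded density and bounded link length. Delete the vertices near the walls of a coarse, randomly shifted grid.
- **Random regular graphs** of fixed degree at least three, with high probability. For small δ, every set of s ≤ δn vertices spans at most (1 + β/3)s edges [11, Theorem 4.16]. A connected piece of size s > K ≥ 3/β becomes a forest after at most βs/3 + 1 deletions. At most s/K more leave pieces of size at most K.

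A *move* changes parameters within a connected set of at most K components. Its *size* is the number of components changed. It is *γ-improving* if it increases Φ by more than γ times its size.

The protocol has M stages, and stage k uses the threshold γₖ = kε/M. In each iteration, all components draw independent uniform priorities. A component with the highest priority within distance 2K becomes a leader. Each leader makes a γₖ-improving move within a connected set containing itself, if one exists. The number of iterations in each stage is drawn uniformly from {0, …, τ − 1}, using shared randomness.

**Theorem 3.** *Fix Δ, ε, M, K and δ, and let β = ε/(2M(Δ + 1)²). There is a constant C with the following property. For every t, one can choose τ so that the protocol ends within t rounds and*

$$E\,u_\epsilon\le C\,t^{-M}$$

*on every network of degree at most Δ that satisfies Assumptions 1 and 3. For M = 1, Assumption 3 is not needed.*

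The case M = 1 shows that the rate in Theorem 2 is tight.

The second protocol works on any graph, but uses unlimited messages and computation. In each stage it forms random clusters by the method of Miller, Peng and Xu [12]. It then optimizes within each cluster, subject to a charge for every changed component. This is the scheme of [2] with different parameters. The improvement comes from a new analysis, based on the penalized maximum that appears in Ekeland's variational principle [13].

**Theorem 4.** *There is an absolute constant c > 0 with the following property. For all n ≥ 2, t ≥ 1 and ε ∈ (0, 1], there is a t-round protocol, using only private randomness, such that*

$$E\,u_\epsilon\le\frac{4(\Delta^2+1)}{\epsilon}\;2^{-c\sqrt{\epsilon t/\log n}}$$

*on every n-component network of degree at most Δ that satisfies Assumption 1.*

For fixed Δ and ε, this bound is o(1/t) at t = (log n)(log log n)³. The range of t in Theorem 1 is thus optimal up to a power of log log n. After O(log³ n) rounds, every component is settled with probability at least 1 − 1/n. For locally optimal cuts at bounded degree, this improves the O(log⁶ n) bound of [2].

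### 5.1 Relation to the Example

A layer in Section 4 makes up a fraction of order 1/t of the network. By Lemma 1(b), any two disjoint subsets that each contain a third of the layer are joined by a link. A layer therefore cannot be broken cheaply into bounded pieces, and Assumption 3 fails for large t.

The ODE does not benefit from Assumption 3. On a path, take $\Phi=\frac15\sum_i(\theta_{i-1}+\frac12)\theta_i$ with θ₀ = 1, and start every parameter at −1. No component moves until its left neighbor reaches −1/2, so θₙ = −1 until time n − 1. Throughout this period, the first component with θᵢ < 3/4 has gain above 1/80. Thus (1) is tight in t even on paths, where Theorem 3 gives every polynomial rate.

## 6 Remarks and Further Issues

For locally optimal cuts at large constant degree, the randomized round complexity now lies between log n and log³ n. We do not know the exponent. The degrees in Theorems 1 and 2 are very large constants, and our argument does not cover cubic graphs.

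The lower bound applies to the general model of [1], since binary networks are a special case. The upper bounds are narrower. They require known average rewards of finite range, whereas congestion in the sensor network of [1] can couple distant queues. Extending Theorem 3 to such networks, with improvements estimated from a single trajectory, would also require control of estimation variance, the other issue raised in [1].

## Appendix

### A.1 Proof of Lemma 1

Let D = 54/η² and Δ₀ = 54D/η. Draw m = Dw ordered triples of distinct indices, independently and uniformly.

For fixed sign vectors x, y, z, the expectation of xᵢyⱼzₖ is within 6/w of $\bar x\bar y\bar z$. By Hoeffding's inequality, the sample mean deviates from its expectation by more than η/3 with probability at most $2e^{-m\eta^2/18}=2e^{-3w}$. There are 8ʷ choices of sign vectors. So, with probability 1 − o(1), (b) holds for all of them with error at most 2η/3. Multilinearity extends this to the cube.

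Now delete every triple containing an index that occurs in more than Δ₀ triples. Each index of a given triple occurs in at most 3D other triples in expectation. The triple is therefore deleted with probability at most 9D/Δ₀ = η/6. With probability at least 1/2, at most ηm/3 triples are deleted. On these events, (a) and (b) hold.

Finally, suppose that s triples witness that i is not hidden. Every other index in them occurs at least twice. They therefore lie in a set consisting of i and q = ⌊(3s − 1)/2⌋ other indices, and q + 1 ≤ 2s. For $s\le w^{1/8}$, the probability that such triples exist is at most

$$m^s\,w^{q}\,(2s/w)^{3s}\le\big(8Ds^3w^{-1/2}\big)^s\le\big(8Dw^{-1/8}\big)^s.$$

The sum over s is o(1). By Markov's inequality, (c) holds with probability 1 − o(1), and deletion preserves it. All three properties thus hold together with positive probability. ∎

### A.2 Proofs of Lemmas 2 and 3 and Theorem 1

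*Proof of Lemma 2.* Applying Lemma 1(b) to coordinatewise products with σ gives

$$|T(x,y,z)-\mu(x)\mu(y)\mu(z)|\le\eta\tag{4}$$

on the cube. Write $\mu_\ell=\mu(x_\ell)$, so that μ₀ = 1, and set $x_{L+1}=0$. Let ℓ be the first layer with $\mu_\ell<3/4$. The vector $v=(\sigma-x_\ell)/2$ lies in the cube, and μ(v) > 1/8.

Differentiating (3) with respect to $x_\ell$ in the direction v produces six trilinear terms. By (4),

$$\langle\nabla_{x_\ell}\Phi,v\rangle\ge\kappa w\Big[\mu(v)\big(\mu_{\ell-1}^2+3\mu_\ell^2+2\mu_\ell\mu_{\ell+1}\big)-6\eta\Big].$$

We have $\mu_{\ell-1}^2\ge9/16$ and $3\mu_\ell^2+2\mu_\ell\mu_{\ell+1}\ge3\mu_\ell^2-2|\mu_\ell|\ge-1/3$. The bracket is therefore at least 11/384 − 6η > 1/50.

Since Φ is multilinear, setting the parameter of (ℓ, i) to σᵢ changes Φ by exactly $2v_i\,\partial_{\ell,i}\Phi$. The gains in layer ℓ thus sum to at least κw/25 = 2εw. Settled components contribute at most εw to this sum, and every gain is at most one. Hence at least εw components are unsettled. ∎

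*Proof of Lemma 3.* No component within distance t of (L, i) lies in the first layer. The data of these components depend on σ only through the signs of a sublist Hᵢ of at most $\Delta_0\Delta^{t+1}\le w^{1/8}$ triples.

Suppose that i is hidden. Then the ith unit vector is not in the span, over 𝔽₂, of the incidence vectors of Hᵢ. So there is χ ∈ {−1, 1}ʷ with χᵢ = −1 whose product over each triple of Hᵢ is 1. Multiplying σ coordinatewise by χ reverses σᵢ and preserves all data within distance t of (L, i). By Assumption 2, $E[\sigma_ix_{L,i}]=0$. The indices that are not hidden contribute at most 1/10 to $E\,\mu(x_L)$. ∎

*Proof of Theorem 1.* Choose c ≤ ε/6 small enough that the hypothesis of Lemma 3 holds for all large n and all t ≤ c log n. Markov's inequality, applied to $1+\mu(x_L)$, gives

$$\Pr\{\mu(x_L)\ge3/4\}\le1.1/1.75<2/3.$$

Some fixed σ therefore has $\mu(x_L)<3/4$ with probability at least 1/3. On that event, Lemma 2 gives $u_\epsilon\ge\epsilon w/n\ge\epsilon/(2L)\ge\epsilon/(6t)$. ∎

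### A.3 Proof of Theorem 2

We encode the layered network in a cut problem. In this proof, i ranges over all components of the layered network, xᵢ is the parameter of i, and ε is as in Lemma 2. All constants are independent of n, t and σ.

**Step 1: an even objective.** A cut is unchanged when all labels are reversed, so we represent each parameter relative to a local reference sign. Give component i three variables yᵢ, sᵢ, s′ᵢ ∈ [−1, 1], and put xᵢ = sᵢyᵢ. Call its *reference pair* (sᵢ, s′ᵢ) *valid* if it equals (1, −1) or (−1, 1).

Each monomial in (2) now has the form ±(κ/D)v₁⋯vₖ, with k ∈ {2, 6} distinct variables. Apply the identity

$$k!\,v_1\cdots v_k=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}\Big(\sum_{j\in J}v_j\Big)^k.$$

This writes $\Phi(x)=\sum_\rho f_\rho(z_\rho)$, where $z_\rho$ is a sum of at most six distinct variables and $f_\rho$ is one of four even polynomials. The *owner* of ρ is the component whose reward produced it. Each yᵢ occurs in at most B summands, for a constant B, and their owners lie in N[i].

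**Step 2: a quadratic form with nonpositive coefficients.** Choose C larger than every $|f_\rho''|$ on [−6, 6]. Then $F_\rho(z)=f_\rho'(z)+Cz$ is odd and strictly increasing on that interval. Let ζ = ε/(4B). For each integer $1\le q\le F_\rho(6)/\zeta$, define $h_{\rho q}>0$ by $F_\rho(h_{\rho q})=q\zeta$, and introduce auxiliary variables $p_{\rho q},p'_{\rho q}\in[-1,1]$. Writing (s, s′) for the reference pair of the owner of ρ, set

$$Q=-\sum_\rho\Big[\frac C2z_\rho^2+\frac\zeta2\sum_q\Big(p_{\rho q}(z_\rho+h_{\rho q}s)+p'_{\rho q}(z_\rho+h_{\rho q}s')\Big)\Big].$$

Define the *gap* of a variable v to be $\max_{v'\in[-1,1]}(v'-v)\,\partial Q/\partial v$.

*Claim.* There is a constant ξ > 0 such that gᵢ(x) ≤ ε whenever both of the following hold:

1. The reference pairs of all components in N[i] are valid.
2. The gap of yᵢ, and of every auxiliary variable in a summand containing yᵢ, is at most ξ.

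Suppose first that these gaps are zero. Then each such auxiliary variable equals minus the sign of the expression it multiplies, where sgn(0) may be any number in [−1, 1]. For either valid reference pair,

$$-\frac\zeta2\sum_q(p_{\rho q}+p'_{\rho q})=\frac\zeta2\sum_q\big[\operatorname{sgn}(z_\rho+h_{\rho q})+\operatorname{sgn}(z_\rho-h_{\rho q})\big].$$

By the choice of the $h_{\rho q}$, the right side is within ζ of $F_\rho(z_\rho)$. Hence ∂Q/∂yᵢ is within Bζ of the sum of $f_\rho'(z_\rho)$ over the summands containing yᵢ. That sum equals sᵢ ∂ᵢΦ(x). Since sᵢ = ±1 and yᵢ has gap zero, gᵢ(x) ≤ 2Bζ = ε/2.

The gain and the gaps in question are continuous functions of boundedly many variables. Up to renaming variables, only finitely many such systems occur. The claim follows by compactness.

**Step 3: an unweighted graph.** Write

$$Q=-\frac\Lambda2\sum_{v,\tilde v}P_{v\tilde v}\,v\,\tilde v,$$

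where P is symmetric and nonnegative, and the constant Λ makes every row sum of P at most 1/10. The entries of P come from a fixed finite set, and each row has boundedly many nonzero entries.

Replace each variable by a class of W vertices, with W odd. Add edges as follows:

- Between distinct classes v and $\tilde v$, place a bipartite graph of density $P_{v\tilde v}$. Inside class v, place a graph of density $P_{vv}$.
- Between the classes sᵢ and s′ᵢ, which Q does not couple, place a bipartite graph of density 1/2.
- Add a class Oᵢ of W vertices, joined completely to the class sᵢ and to nothing else.

For each density π, we fix one bipartite pattern and one within-class pattern. We require that, as W → ∞, every degree in the pattern is (π + o(1))W, and that

$$\sum_{(\alpha,\alpha')\text{ adjacent}}\phi_\alpha\psi_{\alpha'}=\pi\sum_\alpha\phi_\alpha\sum_{\alpha'}\psi_{\alpha'}+o(W^2)\tag{5}$$

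uniformly over vectors φ, ψ with entries in [−2, 2]. Within a class, the sum is over ordered pairs. Random graphs have these properties, by Hoeffding's inequality, a union bound over sign vectors, and bilinearity.

Given a labeling, assign each variable the mean label of its class. Suppose that all vertices in the classes Oᵢ, sᵢ and s′ᵢ are happy. The vertices of Oᵢ have a common neighborhood of odd size, so they all have the same label, an observation also used in [2]. A vertex of class sᵢ has W neighbors in Oᵢ and at most (0.6 + o(1))W others, so it has the opposite label. A vertex of class s′ᵢ has (0.5 + o(1))W neighbors in class sᵢ and at most (0.1 + o(1))W others, so its label is opposite to that of class sᵢ. For large W, the reference pair of i is therefore valid.

Next, let v be some yᵢ or an auxiliary variable, and suppose that all vertices in its class are happy. Let $a_\alpha$ be the label of such a vertex α, and let $S_\alpha$ be the sum of its neighbors' labels. Happiness means $a_\alpha S_\alpha=-|S_\alpha|$, so $(v'-a_\alpha)S_\alpha\ge0$ for every v′ ∈ [−1, 1]. Summing over α and using (5) gives

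$$(v'-v)\sum_{\tilde v}P_{v\tilde v}\,\tilde v\ge-o(1).$$

Thus v has gap o(1). Fix W large enough that this gap is at most ξ.

**Step 4: locality.** Assign to component i the classes yᵢ, sᵢ, s′ᵢ and Oᵢ, together with the auxiliary classes of the summands it owns. By the claim, if i is unsettled, then some vertex assigned to N[i] is unhappy. The number of unhappy vertices is therefore at least the number of unsettled components divided by a constant.

Pad with isolated vertices so that each component is assigned the same constant number B′ of vertices, with identifiers in a fixed block. The graph has bounded degree. Adjacent vertices belong to components at distance at most two. The edges at the vertices of i are determined by the data in N[i]. Running a t-local cut protocol and decoding xᵢ = sᵢyᵢ is therefore a (2t + 1)-local protocol on the layered networks.

Apply the proof of Theorem 1 with ⌊n/B′⌋ components and locality 2t + 1, and add isolated vertices to reach exactly n. ∎

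### A.4 Proof of Theorem 3

Put ω = ε/M. Distinct leaders are at distance at least 2K + 1, so their moves are at distance at least three and affect disjoint sets of rewards. We may thus treat simultaneous moves as occurring one at a time.

Call a component *active* in stage k if it belongs to a connected set of at most K components that supports a γₖ-improving move. Let θᵏ be the parameters at the end of stage k, and let Aₖ be the number of active components at that time. Set A₀ = n. Let Zₖ be the total size of the moves that stage k would make if it ran for τ iterations. Since Φ varies by at most n, we always have Zₖ ≤ n/ω.

An active component becomes a leader with probability at least p = (Δ + 1)⁻²ᴷ, and it then makes a move. Averaging over the random stopping time gives

$$E\,A_k\le\frac{E\,Z_k}{p\,\tau}.\tag{6}$$

We will show that, for 0 ≤ k < M,

$$Z_{k+1}\le C_0A_k,\qquad C_0=\frac{(\Delta+1)(2/\omega+K)}{\delta\,\omega}.\tag{7}$$

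For k = 0, this follows from Z₁ ≤ n/ω and does not use Assumption 3. If Aₖ = 0, no further move occurs. So let k ≥ 1 and Aₖ ≥ 1.

Consider an initial sequence of moves in stage k + 1, with total size Z ≤ δn/(Δ + 1) and result θ′. Let S be the set where θ′ and θᵏ differ. Then |S| ≤ Z, and

$$\Phi(\theta')-\Phi(\theta^k)\ge(\gamma_k+\omega)Z.$$

Apply Assumption 3 to N[S], and let Y be the deleted set. Undo the changes in S ∩ N[Y]. This alters Φ by at most β(Δ + 1)²|S| ≤ ωZ/2.

For each remaining changed component i, the set N[i] lies in a single piece of N[S] ∖ Y. Changes in different pieces therefore affect disjoint sets of rewards, and their effects on Φ(θᵏ) add. If the change in a piece is not γₖ-improving, it contributes at most γₖ times its size. If it is, every member of the piece is counted in Aₖ, and the piece contributes at most its cardinality. Hence

$$(\gamma_k+\omega)Z\le\omega Z/2+\gamma_kZ+A_k,$$

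which gives Z ≤ 2Aₖ/ω.

The running total of move sizes thus never lies in the interval (2Aₖ/ω, δn/(Δ + 1)]. If 2Aₖ/ω + K ≤ δn/(Δ + 1), a single move cannot cross this interval, so Zₖ₊₁ ≤ 2Aₖ/ω. Otherwise n < (Δ + 1)(2/ω + K)Aₖ/δ, and we use Zₖ₊₁ ≤ n/ω. This proves (7) in both cases.

Combining (6) and (7) gives $E\,A_M\le n\,(C_0/(p\tau))^M$. Since $\gamma_M=\epsilon$, every unsettled component is active at the end. An iteration takes O(K) rounds, so τ can be chosen of order t/(MK). Small values of t are covered by enlarging C. ∎

### A.5 Proof of Theorem 4

If t ≥ n, each connected part of the network gathers its data and maximizes Φ exactly. Suppose that t < n, and let $M=\lfloor c\sqrt{\epsilon t/\log n}\rfloor$. The bound is trivial if M = 0. Otherwise put

$$\omega=\frac{\epsilon}{2M},\qquad \beta=\frac\omega6,\qquad \gamma_k=k\omega,\qquad R=\frac1\beta\log\frac n\beta.$$

For small c, we have 1/β ≤ n, and hence R ≤ (2/β) log n.

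**Clustering.** In each stage, every component i draws an independent exponential variable ξᵢ of rate β. Component j joins the center i that maximizes min(ξᵢ, R) − dist(i, j), with ties broken by identifier. This center is within distance R of j. Let I be the set of j for which N[j] lies in one cluster.

We recall the argument of [12]. Ignore the truncation at R, and condition on the winning center for j and on all the other variables. By memorylessness, the winner's lead is at least an exponential variable of rate β. The lead thus exceeds 2 with probability at least 1 − 2β, and in that case all neighbors of j choose the same center. Truncation has an effect with probability at most $ne^{-\beta R}=\beta$. Hence Pr{j ∉ I} ≤ 3β.

**Update.** In stage k, choose θᵏ to maximize Φ(θ′) − γₖ d(θᵏ⁻¹, θ′) among all θ′ that agree with θᵏ⁻¹ outside I. The maximum exists by upper semicontinuity. A change in I affects only rewards in its own cluster, so the centers can solve this problem separately. A stage takes O(R) rounds. The total is O(M² log n/ε), which is at most t for small c.

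**Contraction.** Define

$$X(\theta,\gamma)=\max_{\theta'}\big[\Phi(\theta')-\Phi(\theta)-\gamma\,d(\theta,\theta')\big]\in[0,n].$$

Condition on θ = θᵏ⁻¹. Before the clusters are drawn, fix a maximizer θ* for X(θ, γₖ), and let S be the set where it differs from θ. Using θ* at the lower threshold gives

$$X(\theta,\gamma_{k-1})\ge X(\theta,\gamma_k)+\omega|S|\ge\omega|S|.\tag{8}$$

Let G = Φ(θᵏ) − Φ(θ) − γₖ d(θ, θᵏ). The vector that equals θ* on I and θ elsewhere is feasible for the update. By Assumption 1,

$$G\ge X(\theta,\gamma_k)-|S\setminus I|.$$

The triangle inequality for d gives X(θ, γₖ) ≥ G + X(θᵏ, γₖ). Therefore X(θᵏ, γₖ) ≤ |S ∖ I|. Taking expectations and using (8),

$$E\big[X(\theta^k,\gamma_k)\mid\theta\big]\le3\beta|S|\le\tfrac12X(\theta,\gamma_{k-1}).$$

It follows that $E\,X(\theta^M,\epsilon/2)\le2^{-M}n$.

Finally, among the unsettled components we can greedily select a fraction at least 1/(Δ² + 1) whose pairwise distances are at least three. Their gains add, so

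$$X(\theta^M,\epsilon/2)\ge\frac\epsilon2\cdot\frac{n\,u_\epsilon(\theta^M)}{\Delta^2+1}.$$

Taking expectations and substituting the value of M proves the theorem. ∎
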